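# Randomized Drift-free Adaptive Control For Strict-feedback Systems With Time-varying Parameters And Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Summary.** This article asks whether an adaptive controller can converge exactly and remain free of parameter drift when no bound is known on the time-varying parameters or on the measurement noise. We construct such a controller for strict-feedback systems with known, locally Lipschitz regressors that vanish at the origin. It combines sampled feedback, event-triggered adaptation and a random dither. The parameters, disturbance and noise may be any bounded right-continuous functions of time that do not depend on the controller's random numbers. The control coefficient must keep one unknown sign and stay away from zero. With probability one, the gains change finitely often, the state and input are bounded, and the intervals between input updates have a positive lower bound. If the noise and disturbance tend to zero, at any rate, so do the state and input.

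We also prove that randomization is necessary in general. Suppose that the order is at least two and that some parameter enters only the first equation, through a regressor with an isolated zero at the origin. Then every deterministic causal controller that regulates the noise-free system for all bounded parameter signals produces an unbounded state or input under some arbitrarily small noise. These results concern solvability: the design has very conservative constants and stores a growing record.

## 1 Introduction

Adaptive backstepping regulates strict-feedback systems without a bound on their constant parameters [1], and it has event-triggered versions [2]. The congelation of variables method of Chen and Astolfi [3] admits arbitrarily fast parameter variation within a known radius. Tan, Wu and Liu [4] proposed estimating this radius as well. Their objective is an event-triggered controller with no prior bound on the parameters in the feedback path, zero steady-state error and no parameter drift. They assume exact measurements and leave measurement noise for future work.

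Noise is a classical cause of drift [5,6]. Each standard remedy gives something up [7]. Projection needs a bound on the parameters. A dead zone needs a bound on the noise and leaves a residual error. Leakage leaves an error that depends on the unknown parameters. Even when the estimates stay bounded, small perturbations can cause large bursts [8].

The closest result is the deadzone-adapted disturbance suppression (DADS) design of Karafyllis, Krstic and Aslanidis [9]; see also [10]. It excludes drift without bounds on the parameters or the process disturbance. However, it uses the exact state, and for arbitrary parameters it guarantees convergence of the output to an assigned neighborhood of zero. Robustness to measurement errors has been obtained for non-adaptive backstepping [11] and for event-triggered implementations of a given robust controller [12].

Three questions therefore remain: i) can exact convergence and freedom from drift coexist when neither the parameters nor the noise have a known bound; ii) can small noise be made to cause only a small ultimate error, with no bursts; and iii) can this be done with a positive minimum time between input updates?

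The difficulty is that a persistent error has two possible explanations. If the parameters cause it, the gain must rise. If the noise causes it, the gain must stop rising. Our design separates the two by one observation: a parameter can amplify a small state only by a bounded factor, whereas noise can move a measurement that is exactly zero. The controller cannot bring its measurement to zero at will, but a random dither brings it arbitrarily close by chance. Noise then reveals itself through rebounds of arbitrarily large ratio. The gain is raised when errors persist and these rebounds fail to appear. The contributions are as follows.

- One randomized controller answers all three questions affirmatively, in every order, for signals that are independent of its random numbers (Theorem 1). The asymptotic gain from noise to state is at most of square-root type. We know of no earlier design with these properties, even for constant parameters.
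- No deterministic causal controller can do the same on a class of systems of order at least two that contains the plant simulated in [4] (Theorem 2). On this class, even a parameter-independent ultimate bound $\varepsilon>0$ is incompatible with noise of amplitude above $\varepsilon$, provided the regressor has no further zero within that amplitude.

Several ingredients have precedents. Switching through a list of candidate controllers goes back to [13,14], and adaptation triggered by the size of the state appears in [15]. Random excitation is used in attenuating form in stochastic adaptive control [16], for estimation under arbitrary noise [17], and for exposing sensor attacks [18]. Theorem 2 uses an indistinguishability argument, a common method in the study of feedback limitations [19,20]. The new elements are the rebound test and the construction that defeats every deterministic controller. No result of the cited works is used in the proofs.

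Section 2 formulates the problem. Section 3 designs the controller, and Section 4 states and proves the two theorems. Section 5 gives an example, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm for parameters and regressors, and the maximum norm for all other vectors. We write $\underline x_i=[x_1,\dots,x_i]^\top$. Differential equations and inequalities hold almost everywhere.

## 2 System description and preliminaries

### 2.1 Problem formulation

Consider the system

$$
\begin{aligned}
\dot x_i&=x_{i+1}+\phi_i^\top(\underline x_i)\theta(t)+d_i(t),\qquad i=1,\dots,n-1,\\
\dot x_n&=b(t)u+\phi_n^\top(\underline x_n)\theta(t)+d_n(t),\\
y&=x+e(t).
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$ is the state, $u\in\mathbb R$ the input, $y$ the measurement, $d$ the disturbance and $e$ the noise. The regressors $\phi_i:\mathbb R^i\to\mathbb R^q$ are known and locally Lipschitz, with $\phi_i(0)=0$.

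**Assumption 1.** The signals $\theta,b,d,e$ are bounded and right-continuous. The coefficient $b$ has constant sign, and $\inf_t|b(t)|>0$. The sign and all bounds are unknown.

**Assumption 2.** The initial state and the signals $\theta,b,d,e$ are fixed independently of the controller's random numbers.

**Remark 1.** No statistical property or rate bound is imposed. The signals may be chosen with full knowledge of the algorithm, as long as they do not react to its random draws. We treat them as deterministic; independent random signals are covered by conditioning. Unlike [4], we need neither the sign of $b$ nor an upper bound on it.

For the converse result, a *deterministic controller* is any rule that determines $u(t)$ from $y|_{[0,t]}$. It may be discontinuous and time-varying, and it may have infinite memory. A closed-loop solution has locally absolutely continuous $x$ and locally bounded measurable $u$.

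**Definition 1.** A deterministic controller has *accuracy* $\varepsilon\ge0$ if the following holds for $b\equiv1$, $d\equiv e\equiv0$, every initial state and every bounded piecewise constant $\theta$. Each solution on an interval $[0,t]$, $t\ge0$, extends to $[0,\infty)$, and each solution on $[0,\infty)$ satisfies $\limsup_{t\to\infty}|x_1(t)|\le\varepsilon$.

### 2.2 Event-triggering mechanism

The controller passes through *levels* $(k,\sigma)$. The integer $k\ge1$ is a guess of the unknown bounds, and $\sigma=\pm1$ is a guess of the sign of $b$. In a level that begins at time $t_0$, the input is

$$
u(t)=-\sigma G\big(\zeta(y(t_0+sh))+w^{(s)}\big),\qquad t\in[t_0+sh,\,t_0+(s+1)h),\quad s=0,1,\dots\tag{2}
$$

The gain $G$, period $h$, linear form $\zeta$ and dither $w^{(s)}$ are designed in Section 3, together with a norm $\|\cdot\|$ and a threshold $\Lambda$.

A level ends at its first *alarm*. A *size alarm* occurs at the first time $t$ with $\|y(t)\|\ge\Lambda$. A *counting alarm* is defined in Section 3.3. At an alarm time $t$, the controller erases its record and begins a new level with

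$$
k\leftarrow\max\{k+1,\lceil|y(t)|\rceil\},\qquad \sigma\leftarrow-\sigma,\qquad t_0\leftarrow t.\tag{3}
$$

Initially $k=\max\{1,\lceil|y(0)|\rceil\}$ and $\sigma=1$. Thus $|y(t_0)|\le k$ in every level. A level is called *adequate* if, for all $t$,

$$
|\theta(t)|,\ |d(t)|,\ |e(t)|\le k,\qquad 1/k\le\sigma b(t)\le k .
$$

## 3 Randomized controller design

The design has three parts: 1) a sampled feedback with nested gains; 2) a dither that can bring the measurement to zero; and 3) a counting test. Throughout this section $k$ is fixed. The constants

$$
C=2^{n+4},\qquad R=5C^2,\qquad \Lambda=6C^3,\qquad T=\lceil\ln(32\Lambda)\rceil
$$

depend only on $n$.

### 3.1 Sampled feedback by nested gains

*Step 0.* Set $S_1=32Ck$, $K_0=1$ and $L_0=0$.

*Step $i$ $(i=1,\dots,n)$.* Fix an integer $K_i\ge K_{i-1}$ such that

$$
k|\phi_i(z)-\phi_i(z')|\le K_i|z-z'|\qquad\text{for }|z|,|z'|\le\Lambda S_i .
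$$

Set $L_i=2^{n+2}(L_{i-1}+K_i)+2$ and $S_{i+1}=L_iS_i$.

*Final step.* Define

$$
G=2^{n+1}kL_nS_n,\qquad h=\frac1{32k^2L_n},\qquad \|z\|=\max_i\frac{|z_i|}{S_i},\qquad \zeta(z)=\sum_{i=1}^n\frac{z_i}{2^iS_i}.
$$

Note that $|\zeta(z)|\le\|z\|$ and that $J=T/h$ is an integer.

**Lemma 1.** *Let $\mu\ge0$. Suppose that, on an interval starting at $0$,*

$$
\dot z_i=z_{i+1}+g_i\quad(i<n),\qquad \dot z_n=\beta(t)v+g_n,
$$

*where $1/k\le\beta\le k$ and $|g_i|\le S_i(K_i\|z\|+\mu)$. Suppose also that $v=-G(\zeta(z(sh))+\omega_s)$ on $[sh,(s+1)h)$, with $|\omega_s|\le\mu$. Then, on that interval,*

$$
\|z(t)\|\le C\big(\exp(-t)\|z(0)\|+\mu\big).
$$

*Proof.* Put $\zeta_i=\sum_{l\le i}2^{i-l}z_l/S_l$ and $V=\max_i|\zeta_i|$. Then $\|z\|\le3V$, $V\le2^n\|z\|$ and $\zeta_n=2^n\zeta(z)$. Differentiation gives

$$
\dot\zeta_i=L_i(\zeta_{i+1}-2\zeta_i)+\rho_i\quad(i<n),\qquad \dot\zeta_n=\beta v/S_n+\rho_n,
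$$

where $\rho_i=\sum_{l<i}2^{i-l}z_{l+1}/S_l+\sum_{l\le i}2^{i-l}g_l/S_l$. Hence

$$
|\rho_i|\le2^n(3L_{i-1}V+3K_iV+\mu)\le(L_i-2)\max\{V,\mu\}.
$$

Let $B(t)=V(0)\exp(-t)+2^{n+2}\mu+\epsilon$ with $\epsilon>0$. Suppose that $V$ first reaches $B$ at $t^*>0$, and write $B^*=B(t^*)$. By symmetry, assume $\zeta_i(t^*)=B^*$.

If $i<n$, then $L_i(\zeta_{i+1}-2\zeta_i)\le-L_iB^*$ at $t^*$.

If $i=n$, let $sh<t^*\le(s+1)h$. On $[sh,t^*)$ we have $V\le2B^*$ and

$$
v/S_n=-2kL_n\big(\zeta_n(sh)+2^n\omega_s\big),\qquad 2^n|\omega_s|\le B^*/4 .
$$

Therefore $|\dot\zeta_n|\le8k^2L_nB^*$ there. The choice of $h$ gives $\zeta_n(sh)\ge3B^*/4$, and so $\beta v/S_n\le-L_nB^*$.

In both cases $\dot\zeta_i\le-2B^*+o(1)$ as $t\uparrow t^*$, whereas $\dot B\ge-B$. Thus $\zeta_i-B$ decreases just before $t^*$. This is impossible, because it is negative there and zero at $t^*$. Letting $\epsilon\to0$ completes the proof. ∎

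### 3.2 Dither design by contraction and time reversal

Divide a level into *blocks* $[t_0+jT,\,t_0+(j+1)T)$, $j\ge0$. Let $Y_j=y(t_0+jT)$, and let $w_j\in\mathbb R^J$ collect the dither values of block $j$. With alarms ignored, (1) and (2) define maps

$$
Y_{j+1}=F_j(Y_j,w_j).
$$

The controller does not know these maps. By Assumption 2, they are deterministic once $t_0$, $k$ and $\sigma$ are given.

**Lemma 2.** *In an adequate level, the following hold for $\|Y\|,\|Y'\|\le R$ and $|w|,|w'|\le4C$.*

*(a) The solution that starts from the measurement $Y$ with dither $w$ exists on the closed block. It satisfies $\|x\|\le\Lambda-C$ and $\|y\|<\Lambda$ there, and $\|F_j(Y,w)\|\le\frac18+C|w|\le R-1$.*

*(b) $\|F_j(Y,w)-F_j(Y',w')\|\le\frac12\|Y-Y'\|+C|w-w'|$.*

*(c) If $\|Y\|\le R-1$, there is $w^*$ with $F_j(Y,w^*)=0$ and $|w^*|\le4C\|F_j(Y,0)\|$.*

*Proof.* Shift time so that the block is $[0,T]$, and put $\beta=\sigma b$.

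(a) We have $\|e\|,\|d\|\le k/S_1=1/(32C)$ and $\|x(0)\|\le R+1$. As long as $\|x\|\le\Lambda$, Lemma 1 applies to $z=x$ with $v=\sigma u$ and $\mu=1/(32C)+|w|$. It gives

$$
\|x(t)\|\le C(R+1)\exp(-t)+\tfrac1{32}+C|w|\le\Lambda-C .
$$

The estimate therefore holds on the whole block. Since $C(R+1)\exp(-T)\le1/32$, adding $\|e\|$ gives the remaining claims.

(b) The noise and disturbance cancel in the difference of the two solutions. Apply Lemma 1 to this difference with $\mu=|w-w'|$, and use $C\exp(-T)\le1/2$.

(c) Suppose that $|w|\le C$ and that $E=F_j(Y,w)$ satisfies $\|E\|\le1/8$. Let $(x,u)$ be the corresponding solution. We construct a dither $w'$ that halves $\|E\|$.

Solve (1) backward from the terminal state $-e(T)$, with an input $u+\hat u$. Write this solution as $x+z$, so that $z(T)=-E$. Put

$$
\tilde z_i(\tau)=(-1)^iz_i(T-\tau),\qquad v(\tau)=(-1)^{n+1}\sigma\hat u(T-\tau),
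$$

and choose $\hat u$ by the rule $v=-G\zeta(\tilde z(sh))$ on $[sh,(s+1)h)$. Since $T=Jh$, the input $\hat u$ is constant between consecutive sampling instants of (2).

As long as $\|x+z\|\le\Lambda$, the function $\tilde z$ satisfies the hypotheses of Lemma 1 with $\mu=0$. Hence

$$
\|z(t)\|\le C\exp(t-T)\|E\|,\qquad |\hat u|\le GC\|E\| .
$$

By (a), this keeps $\|x+z\|<\Lambda$. The backward solution thus exists on $[0,T]$, and $\|z(0)\|\le\|E\|$.

Read forward in time, $x+z$ is a solution of (1) and (2) with the dither

$$
w'^{(s)}=w^{(s)}-\zeta(z(sh))-\sigma\hat u_s/G ,
$$

where $\hat u_s$ is the value of $\hat u$ on the $s$th sampling interval. Thus $|w'-w|\le2C\|E\|$ and $F_j(Y+z(0),w')=0$. Part (b) gives $\|F_j(Y,w')\|\le\|E\|/2$.

Start with $w=0$, for which $\|E\|\le1/8$ by (a), and iterate. The corrections have total size at most $4C\|F_j(Y,0)\|\le C/2$, so every iterate is admissible. By (b), their limit is the required $w^*$. ∎

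The controller cannot compute $w^*$, so it guesses. Let $\xi_0,\xi_1,\dots\in\mathbb R^J$ be independent, with a fresh independent sequence for each $k$. Each $\xi_j$ is zero with probability $1/2$ and otherwise uniform on $[-1,1]^J$. Starting from $m_0=0$, set

$$
\begin{aligned}
w_j&=A_j\xi_j,\qquad A_j=4C\min\{1,\sqrt{m_j}\},\\
c_j&=\max\big\{0,\ \|Y_{j+1}\|-\tfrac12\|Y_j\|-C|w_j|\big\},\\
m_{j+1}&=\tfrac12m_j+c_j .
\end{aligned}\tag{4}
$$

The number $c_j$ is the part of the new measurement that contraction and dither do not explain. In every level, adequate or not, (4) implies

$$
\|Y_{j+1}\|-m_{j+1}\le\tfrac12\big(\|Y_j\|-m_j\big)+C|w_j| .\tag{5}
$$

In an adequate level, Lemma 2(a) excludes size alarms and gives $\|Y_j\|\le R-1$ for all $j$. Define the deterministic numbers $\iota_j=\|F_j(0,0)\|$. They measure how far noise and disturbance move a measurement that starts at zero. Lemma 2(b) yields

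$$
c_j\le\iota_j,\qquad\text{and}\qquad\big|\,\|Y_{j+1}\|-\iota_j\,\big|\le\tfrac12\|Y_j\|\ \text{ if }w_j=0 .\tag{6}
$$

### 3.3 Alarm generation by counting rebounds

For integers $l,M\ge1$, put $a=1/(256\,lM^2)$. Block $j$ is called

- an *$l$-excess* if $c_j\ge1/l$;
- an *$(l,M)$-rebound* if $w_j=0$ and $\|Y_{j+1}\|\ge M\|Y_j\|+a/2$.

Let $Q$ be the least integer with $2^{-Q}R\le(a/(4M))^2$. For integers $s\ge1$, define

$$
H=2Q+1,\qquad p=2^{-H-1}\Big(\frac a{32MC^2}\Big)^{J},\qquad N_{l,M,s}=s(H+1)\Big\lceil\frac{k+l+M+2s}{p}\Big\rceil .
$$

A **counting alarm** occurs at the end of a block if, for some $(l,M,s)$, the current level has had at least $N_{l,M,s}$ $l$-excesses but fewer than $s$ $(l,M)$-rebounds. Since $N_{l,M,s}\ge l+M+s$, only finitely many triples need checking at any time.

**Lemma 3.** *Consider an adequate level, run with alarms ignored. Let $j\ge H$ and $\iota_j\ge1/l$. Conditionally on everything before block $j-H$, the probability that one of the blocks $j-H,\dots,j$ is an $(l,M)$-rebound is at least $p$.*

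*Proof.* Consider the continuation in which $\xi_i=0$ for $j-H\le i\le j$. It is determined by the conditioning. Let $r_i=\|Y_i\|$ and $m_i$ refer to this continuation. By Lemma 2(a) and (5),

$$
r_i\le\tfrac18,\qquad r_i\le m_i+(a/(4M))^2\qquad(j-Q-1\le i\le j).\tag{7}
$$

Call an index $i\in[j-Q,j]$ *usable* if $\iota_i\ge a$ and

$$
r_i\le\iota_i/(4M)\qquad\text{or}\qquad r_i^2\le m_{i-1}.
$$

*A usable index exists.* Suppose not. If $i\in[j-Q,j]$ and $\iota_i\ge a$, then (6) and (7) give

$$
r_i>\frac{\iota_i}{4M},\qquad r_{i-1}<2r_i^2\le\frac{r_i}4,\qquad \iota_{i-1}\ge r_i-\frac{r_{i-1}}2\ge\frac{r_i}2 .\tag{8}
$$

This applies to $i=j$ and gives $\iota_{j-1}>1/(8lM)\ge a$. Hence it also applies to $i=j-1$.

Whenever (8) holds for both $i$ and $i-1$, we have $r_i/(8M)<r_{i-1}<2r_i^2$. It follows that $r_i>1/(16M)$ and

$$
\iota_{i-2}\ge r_{i-1}/2>1/(256M^2)\ge a .
$$

By downward induction, $\iota_i\ge a$ and (8) hold throughout $[j-Q,j]$. Then $a/(4M)<r_{j-Q}\le4^{-Q}$, which contradicts the choice of $Q$.

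*A usable index gives a rebound with probability at least $p$.* Fix a usable $i$. By (6), any outcome with $w_i=0$ and $\|Y_i\|\le\iota_i/(4M)$ satisfies

$$
\|Y_{i+1}\|-M\|Y_i\|\ge\iota_i-(M+\tfrac12)\frac{\iota_i}{4M}\ge\frac a2 ,
$$

so block $i$ is then a rebound.

If $r_i\le\iota_i/(4M)$, the zero continuation is such an outcome. It has probability $2^{-H-1}\ge p$.

Otherwise $0<r_i\le\min\{1,\sqrt{m_{i-1}}\}$. Lemma 2(c) gives $w^*$ with $F_{i-1}(Y_{i-1},w^*)=0$ and $|w^*|\le4Cr_i\le A_{i-1}$. Consider the event that

$$
|\xi_{i-1}-w^*/A_{i-1}|\le a/(16MC^2)
$$

and that the other $H$ draws in the window are zero. Its probability is at least $p$. On this event $w_i=0$, and Lemma 2(b) gives $\|Y_i\|\le a/(4M)\le\iota_i/(4M)$. ∎

**Lemma 4.** *Conditionally on the history up to its start, an adequate level ends with probability at most $2^{-k}$. If $d\equiv e\equiv0$, it never ends.*

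*Proof.* Only counting alarms are possible. Run the level with alarms ignored, fix $(l,M,s)$, and write $N=N_{l,M,s}$. Let $j_1<j_2<\cdots$ enumerate the deterministic set $\{j:\iota_j\ge1/l\}$.

By (6), every $l$-excess belongs to this set. The triple can therefore cause an alarm only if $j_N$ exists and there are fewer than $s$ $(l,M)$-rebounds in blocks $0,\dots,j_N$.

The windows of $H+1$ blocks ending at $j_{H+1},j_{2(H+1)},\dots,j_N$ are disjoint. Split them into $s$ groups of $\lceil(k+l+M+2s)/p\rceil$ windows. By Lemma 3 and successive conditioning, the probability that some group contains no rebound is at most

$$
s\exp(-k-l-M-2s)\le2^{-k-l-M-s}.
$$

Summing over $l,M,s\ge1$ gives $2^{-k}$. If $d\equiv e\equiv0$, then $\iota_j=0$ for all $j$, and no excess occurs. ∎

## 4 Stability analysis

We first establish the properties of the closed loop. We then show that a deterministic controller cannot have them.

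### 4.1 Main result

**Theorem 1.** *Let $n\ge1$ and let Assumptions 1 and 2 hold. Apply to (1) the controller (2)–(4) with its two alarms, which depends only on $n$ and the regressors. Put $\nu=\limsup_{t\to\infty}\max\{|d(t)|,|e(t)|\}$.*

*(i) With probability one, there are finitely many alarms, the solution exists on $[0,\infty)$, $x$ and $u$ are bounded, and the intervals between input updates have a positive lower bound.*

*(ii) If $\nu=0$, then $x(t)\to0$ and $u(t)\to0$ with probability one. If $d\equiv e\equiv0$, this convergence and the conclusions of (i) hold for every realization of the random numbers.*

*(iii) For every integer $\Delta\ge1$ and every $\varrho\in(0,1)$, there is a constant $\Gamma$, depending only on $n$, the regressors, $\Delta$ and $\varrho$, with the following property. If $|x(0)|$, $|\theta|$, $|b|$, $1/|b|$, $|d|$ and $|e|$ are bounded by $\Delta$, then with probability at least $1-\varrho$,*

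$$
\sup_{t\ge0}\big(|x|+|u|\big)\le\Gamma,\qquad \limsup_{t\to\infty}\big(|x|+|u|\big)\le\Gamma\sqrt\nu .\tag{9}
$$

*Proof.* By Assumption 1, we may fix a bound $\Delta$ as in (iii).

*Step 1: adaptation stops.* Within a level, $|x|\le\Lambda S_n+\Delta$ and $|u|\le G(\Lambda+4C)$. The solution therefore continues to the next alarm, or forever if there is none. Each level has positive duration, because $\|y(t_0)\|<1$ and $y$ is right-continuous.

After $\Delta$ alarms we have $k\ge\Delta$, and from then on every second level is adequate. Lemma 4 gives

$$
\mathbb P\{\text{at least }\Delta+2s\text{ alarms}\}\le2^{-s},\qquad s\ge1.\tag{10}
$$

Thus there is almost surely a final level. If $d\equiv e\equiv0$, there is always one. All but finitely many intervals between updates equal the period $h$ of that level, and the others have positive length. This proves (i).

*Step 2: small noise forces small excesses.* Consider the final level. It need not be adequate, so from here on we use only the absence of alarms.

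Let $\nu_j$ be the supremum of $\max\{|d|,|e|\}$ over the closed block $j$. On the set $|x|\le\Lambda S_n+\Delta$, the regressors are bounded by a constant times $|x|$. Hence, within block $j$,

$$
|\dot x(t)|+|u(t)|\le\text{const}\cdot\Big(\sup_{t_0+jT\le\tau\le t}|x(\tau)|+|w_j|+\nu_j\Big).
$$

Gronwall's inequality gives an integer $M\ge1$, depending only on $k$ and $\Delta$ for the given regressors, such that

$$
|x(t)|+|u(t)|+\|Y_{j+1}\|\le M\big(\|Y_j\|+|w_j|+\nu_j\big)\qquad\text{throughout block }j.\tag{11}
$$

Let $l\ge1$ satisfy $512\,lM^3\nu<1$, that is, $M\nu<a/2$. By (11), the number of $(l,M)$-rebounds is finite, say less than $s$. Since no counting alarm occurs, there are fewer than $N_{l,M,s}$ $l$-excesses. Therefore

$$
\bar c:=\limsup_{j\to\infty}c_j\le1/l .
$$

If $\nu=0$, every $l$ qualifies and $\bar c=0$. If $0<512M^3\nu<1$, the largest admissible $l$ gives $\bar c\le1024M^3\nu$. Also $c_j\le\Lambda$ always. In all cases,

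$$
\bar c\le\Lambda\min\{1,\,512M^3\nu\}.\tag{12}
$$

*Step 3: small excesses force a small state.* By (4), $\limsup m_j\le2\bar c$ and $\limsup|w_j|\le4C\sqrt{2\bar c}$. Then (5) gives

$$
\limsup_{j\to\infty}\|Y_j\|\le2\bar c+8C^2\sqrt{2\bar c}.
$$

Combining this with (11), (12) and $\nu\le\Delta$, we obtain

$$
\limsup_{t\to\infty}(|x|+|u|)\le\Gamma_0(k,\Delta)\sqrt\nu
$$

for some constant $\Gamma_0(k,\Delta)$. This proves (ii).

*Step 4: uniformity.* The first level has $k\le2\Delta$. At an alarm, continuity of $x$ gives $|y|\le\Lambda S_n+2\Delta$. By (3), the new value of $k$ is thus bounded in terms of the old value and $\Delta$.

Choose $s$ with $2^{-s}\le\varrho$. By (10), with probability at least $1-\varrho$, all levels visited lie in a finite set determined by $\Delta$ and $s$. Taking the maximum over this set of the bounds in Steps 1 and 3 proves (9). ∎

**Remark 2.** Freedom from drift means here that $k$ is eventually constant, and with it every gain and the sampling period. The variables $m_j$ and $w_j$ are bounded as well. The record used by the counting alarm keeps growing, but it affects the input only through alarms. Theorem 1 asserts boundedness, convergence and an asymptotic gain; it does not assert Lyapunov stability.

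### 4.2 Necessity of randomization

**Theorem 2.** *Let $n\ge2$, $b\equiv1$, $d\equiv0$ and $0\le\varepsilon<\bar e$. Suppose that a unit vector $\theta_\circ$ satisfies $\phi_i^\top\theta_\circ\equiv0$ for $i\ge2$, and that $\psi=\phi_1^\top\theta_\circ$ has no zero in $0<|x_1|\le\bar e$. Take any deterministic controller with accuracy $\varepsilon$ and any initial state with $(x_1,x_2)\ne0$. Write $x_3=u$ if $n=2$.*

*(a) For every $\delta>0$, there are right-continuous signals with $|\theta|\le\delta$ and $|e|\le\bar e$ for which the closed loop has a solution with $|x_2|+|x_3|$ unbounded, in finite or infinite time.*

*(b) If $\varepsilon=0$ and $\psi(x_1)\equiv x_1$, such a solution exists for the constant parameter $\theta=-\theta_\circ$ and a noise with $|e|\le\bar e$ and $e(t)\to0$.*

*Proof.* We build a noise-free closed-loop solution $y$, with $y(0)=x(0)$ and a piecewise constant parameter $\vartheta(t)\theta_\circ$:

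$$
\dot y_1=y_2+\vartheta\psi(y_1),\qquad \dot y_i=y_{i+1}\quad(2\le i\le n),\qquad y_{n+1}=u .
$$

We then exhibit $y$ as the noisy measurement of the plant in the statement. The controller is deterministic, so it produces the same input in both cases.

*Step 1: stages.* Stage $\kappa=1,2,\dots$ starts at a time $T_\kappa$ at which $(y_1,y_2)\ne0$, with $T_1=0$. Choose $\alpha\in(0,1]$ and put $\eta=\alpha^2/(32\kappa)$. Take $\alpha$ so small that $|y_1|>2\eta$ or $|y_2|>2\alpha$ at $T_\kappa$. Further smallness conditions follow below.

Within the stage, $\vartheta$ is switched by a rule given in Step 2 or Step 4. Between switchings, the solution is continued using Definition 1. Let $T^*$ be the infimum of the times $t\ge T_\kappa$ at which $\max\{|y_2|,|y_3|\}>\kappa$.

Both rules have two properties. In the strip $|y_1|<\eta$ we have $|\dot y_1-y_2|\le\eta$, and each visit to this strip begins with $|y_2|>\alpha$.

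Before $T^*$, the bound $|y_2|\ge\alpha/2$ persists for $\alpha/(2\kappa)$ time units after a visit begins. Meanwhile $y_1$ crosses the strip monotonically, at speed at least $\alpha/4$. Consequently:

$$
\text{before }T^*\text{, each visit lasts at most }8\eta/\alpha=\alpha/(4\kappa)\text{, and }|y_2|\ge\alpha/2\text{ during it.}\tag{13}
$$

In particular, $(y_1,y_2)\ne0$ at $T^*$ if $T^*<\infty$. We will show that $T^*<\infty$, and end the stage after $T^*$ at a time when $(y_1,y_2)\ne0$. Running all the stages then makes $|y_2|+|y_3|$ unbounded.

*Step 2: the rule for (a).* Put $\mu=(\bar e-\varepsilon)/4$ and require $\eta\le2^{-\kappa}\mu/10$. Set $\vartheta=0$ except during *pulses*, which are of two types.

- A *push* starts whenever $\eta\le|y_1|\le2\eta$ and $|y_2|\le\alpha$. For a push, put $D=2\eta$.
- A *spike* starts whenever $2\eta\le|y_1|\le\varepsilon+\mu$ and at least one time unit has passed since both $T_\kappa$ and the end of the previous pulse. For a spike, put $D=0$.

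A pulse starts only when none is in progress, and pushes have priority. During a pulse, let $I(t)=\operatorname{sgn}(y_1)\int\vartheta\psi(y_1)\,d\tau$, with the integral taken from the start of the pulse. Use

$$
|\vartheta|=\frac{8\bar e}{\eta}\cdot\frac{1+\lfloor\max|y_2|\rfloor}{\min_{\eta\le|s|\le\bar e}|\psi(s)|},
$$

where the maximum is over the pulse so far. Choose the sign of $\vartheta$ so that $I$ increases until $|y_1|=\varepsilon+2\mu$. Then reverse the sign, and end the pulse when $I$ has fallen to $D$.

While $\eta\le|y_1|\le\bar e$, we have $|\dot I|\ge(8\bar e/\eta)\max\{1,|y_2|\}$. Thus $y_1$ is monotone in each half of the pulse, and $|\dot y_1|\ge|\dot I|/2$. It follows that $\int|\dot I|\le4\bar e$. Both the duration of the pulse and $\int|y_2|$ are therefore at most $\eta/2$.

Hence $|y_1|$ differs by at most $\eta/2$ from its starting value plus $I$. At the turning point, $I\ge\mu-\eta/2>D$. During the return, $|y_1|\ge3\eta/2$. So $\eta\le|y_1|\le\bar e$ holds throughout the pulse, and

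$$
0\le I\le\varepsilon+2\mu .\tag{14}
$$

If $y_2$ becomes unbounded during a pulse, we stop the construction, since its aim is reached. Otherwise the pulse ends after finitely many switchings. Pulses avoid the strip, and pushes prevent entry with $|y_2|\le\alpha$. The rule thus has the two properties used in Step 1.

A push ends with $2.5\eta\le|y_1|\le4.5\eta$. As long as $t\le T^*$, we have $|y_2|<2\alpha$ for the next $\eta/(4\alpha)<1$ time units. Therefore:

$$
\text{for }\eta/(4\alpha)\text{ time units after a push, while }t\le T^*\text{, we have }2\eta<|y_1|<5\eta\text{ and no pulse starts.}\tag{15}
$$

Spikes are at least one time unit apart, so switchings do not accumulate up to $T^*$.

Suppose that $T^*=\infty$. Then $\vartheta$ is bounded and piecewise constant, so $\limsup|y_1|\le\varepsilon$ by Definition 1. Each pulse reaches $\varepsilon+2\mu$, so there are finitely many pulses. The absence of spikes forces $|y_1|<2\eta$ eventually. The absence of pushes, together with (13), then forces $|y_2|\ge\alpha/2$ eventually. Since $\dot y_1=y_2$ from some time on, $y_1$ is unbounded. This is a contradiction, so $T^*<\infty$.

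If a pulse is in progress or starts at $T^*$, end the stage when that pulse ends. Otherwise end it shortly after $T^*$, before another pulse starts and while $(y_1,y_2)\ne0$.

*Step 3: the noise for (a).* Let $e=[e_1,0,\dots,0]^\top$, $e_1(0)=0$, $x=y-e$ and $\theta=\chi(t)\theta_\circ$, where

$$
\dot e_1=\vartheta\psi(y_1)-\chi\psi(x_1),\qquad
\chi=\begin{cases}0&\text{during pulses,}\\ \delta\tanh\big(e_1\psi(x_1)\big)&\text{otherwise.}\end{cases}
$$

Then $x$ solves (1), its measurement is $y$, and $|\theta|\le\delta$.

Outside pulses, $|e_1|$ does not increase. It decreases at a rate of at least some $\gamma>0$ when $\mu\le|e_1|\le2\mu$ and $|y_1|\le\mu/2$, because then $\mu/2\le|x_1|\le\bar e$. The rate $\gamma$ does not depend on the stage, and we require $\alpha\le\gamma/8$.

Let $E_\kappa=\max\{\mu,|e_1(T_\kappa)|\}$, and assume inductively that $E_\kappa+2\eta\le2\mu$. A completed spike leaves $e_1$ unchanged, and a completed push changes it by $2\eta$.

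Between two pushes of the same stage, (15) applies. During that interval, $|e_1|$ either falls by at least $\gamma\eta/(4\alpha)\ge2\eta$ or ends at most at $\mu$. Thus every push of the stage starts with $|e_1|\le E_\kappa$, and $|e_1|\le E_\kappa+2\eta$ outside pulses.

We have $E_1=\mu$, and the increments $2\eta$ sum to at most $\mu/5$ over all stages. This closes the induction and gives $|e_1|\le2\mu$ outside pulses. By (14), $|e_1|\le\varepsilon+4\mu=\bar e$ at all times.

If the construction occupies a finite time interval, set $\theta=0$ and $e=0$ afterwards. This proves (a).

*Step 4: the rule and the noise for (b).* Require $\alpha\le\bar e/(8\kappa)$. Normally set $\vartheta=-1$. When $|y_1|=\eta$ and $|y_2|\le\alpha$, switch to $\vartheta=4\alpha/\eta-1$. Keep this value until $|y_1|=2\eta$ or $|y_2|=2\alpha$.

During such a phase, $\frac d{dt}|y_1|\ge4\alpha-\eta-2\alpha>0$. The rule thus has the two properties used in Step 1. Each phase requires $y_1$ to move by $\eta$ or $y_2$ by at least $\alpha$, so switchings do not accumulate up to $T^*$.

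If $T^*=\infty$, accuracy zero gives $y_1\to0$, which contradicts (13). Hence $T^*<\infty$, and we end the stage shortly after it.

Finally, let $e=[e_1,0,\dots,0]^\top$ with

$$
\dot e_1=-e_1+(\vartheta+1)y_1,\qquad e_1(0)=0 .
$$

Then $x=y-e$ satisfies $\dot x_1=x_2-x_1$, so it solves (1) with $\theta=-\theta_\circ$. In stage $\kappa$, $|(\vartheta+1)y_1|\le8\alpha\le\bar e/\kappa$. Hence $|e|\le\bar e$, and $e\to0$ if $T_\kappa\to\infty$. If the stages accumulate at a finite time, set $e=0$ from that time on. ∎

**Remark 3.** Assumption 2 cannot be dropped from Theorem 1. Fixing a realization of the random numbers turns our controller into a deterministic one, which has accuracy zero by Theorem 1(ii). For the systems of Theorem 2, each realization is therefore defeated by some choice of signals. Each fixed choice of signals, however, defeats only a set of realizations of probability zero.

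## 5 Illustrative example

We apply the theorems, without simulation, to the plant used in [4]:

$$
\dot x_1=x_2+\theta(t)x_1^2,\qquad \dot x_2=b(t)u,\qquad y=x+e(t).
$$

Here $\theta$ and $b$ are functions of time, whereas the particular signals simulated in [4] also depend on the state.

The regressor $\psi(x_1)=x_1^2$ vanishes only at the origin, so Theorem 2(a) applies for every $\bar e>\varepsilon$. Consider any deterministic controller that achieves exact regulation for all bounded $\theta$. It has an unbounded state or input for some noise and parameter signal, both as small as desired. This holds whatever its update law and triggering rule.

Likewise, the DADS controller of [9, Theorem 3] has accuracy $\varepsilon$ for an assigned $\varepsilon>0$. It therefore cannot keep the state and input bounded under every noise of amplitude $\bar e>\varepsilon$. This does not conflict with [9], where the state is measured exactly.

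Theorem 1 applies to the same plant with $C=64$, $T=18$, $S_1=2048k$ and $K_1=K_2=2k\Lambda S_1$. For any fixed signals satisfying Assumption 1, the randomized controller almost surely stops adapting and keeps $x$ and $u$ bounded. It drives them to zero if $e(t)\to0$. The resulting gains and counting thresholds are far too large for practical use.

## 6 Concluding remarks

For the strict-feedback systems (1), exact convergence, freedom from drift and a positive minimum time between updates can be obtained together, with no known bound on the parameters or the noise. A random dither suffices when the signals do not depend on the random draws. For the systems of Theorem 2, no deterministic modification of the adaptive law can replace it.

Three questions remain open: whether a controller with finite memory can do the same, whether the square root in (9) can be replaced by a linear gain, and exactly which regressors admit a deterministic solution.
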